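# Sequentially Adaptive Monte Carlo in One Pass: Limit Distribution and Asymptotically Exact Error Intervals

Claude

*Autonomous unpublished manuscript*

**Abstract**

The sequentially adaptive Bayesian learning (SABL) algorithm of Geweke and Durham ends each mutation phase when several groups of particles agree closely enough. The same comparison supplies its numerical standard errors. Because this rule responds to Monte Carlo noise, the design of a run remains random however many particles are used. This paper derives the limit distribution of the complete one-pass algorithm with power tempering, under moment and nondegeneracy conditions, as group size grows with the number of groups fixed. Conditional on the design, the error is normal with the variance of the non-adaptive algorithm. Unconditionally it is a scale mixture, which is never normal when resampling is multinomial and mutation steps are uncapped. Without a cap, intervals based on the reported standard errors can have limiting coverage arbitrarily close to zero at the default settings. An example with a Gibbs mutation step shows the same failure under any cap of two or more steps. Resampling each group in two halves yields asymptotically exact Student-$t$ intervals in a single pass, with no first-order change in cost or accuracy.

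## 1 Introduction

A posterior simulator should return an approximation together with a trustworthy statement of its error. The SABL algorithm (Durham and Geweke 2014; Geweke and Durham 2017) obtains both from $J$ groups of $N$ particles. The dispersion of the group means gives the numerical standard error (NSE). That dispersion also steers the algorithm: Metropolis steps continue in each cycle until the implied relative numerical efficiency (RNE) reaches a target. Geweke and Durham point out that the available theory does not cover their adaptations, and they justify the output by running the algorithm again with all choices frozen. What the first run delivers is left open.

Central limit theorems for non-adaptive sequential Monte Carlo (SMC) are given by Chopin (2004) and Douc and Moulines (2008). Del Moral et al. (2012) treat adaptive resampling times, and Beskos et al. (2016) treat adaptive tempering and proposals. Du and Guyader (2021) extend single-run variance estimation, developed by Chan and Lai (2013) and Lee and Whiteley (2018), to adaptive algorithms. In this work the tuning quantities converge to constants, so the adaptive algorithm approaches a single non-adaptive one. The finite-sample bounds of Marion et al. (2023) and Le Fay et al. (2026) prescribe the amount of mutation in advance.

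The RNE rule falls outside this theory. It uses a variance estimate with $J-1$ degrees of freedom, which does not settle down as $N\to\infty$. Each decision also affects the errors on which all later decisions are based. To our knowledge no limit theorem is available for SMC with feedback of this kind.

This paper provides one for SABL with power tempering, retaining the adaptive powers, proposal variances, scale factors and stopping rule together. The model and $J$ are fixed, and the conditions concern moments, nondegeneracy and the absence of exact ties at thresholds. There are three findings.

First, conditional on the realized numbers of Metropolis steps, the approximation has the same limiting normal distribution as if those numbers had been chosen beforehand. The usual unconditional central limit theorem fails. With multinomial resampling and no cap on steps it fails in every model satisfying the conditions, for every nonconstant function of interest.

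Second, no fixed critical value makes the reported NSE valid. Without a cap, limiting coverage can be arbitrarily small in a two-parameter model at the default settings. A cap does not cure the rule itself: with a Gibbs mutation step, small selection effects can accumulate over cycles and hold the groups together while their common error grows.

Third, a small change gives valid intervals without a second pass. Each group is resampled in two halves, the stopping rule sees only whole groups, and the standard error is computed from the differences between halves. The studentized error then has a limiting Student-$t$ distribution, independent of the design.

Several ingredients have earlier sources. The cancellation that removes first-order effects of estimated proposals is that of Beskos et al. (2016). Independence of a normal mean from its contrasts underlies Stein's (1945) two-stage procedure. Stopping a simulation on an estimated variance is studied by Glynn and Whitt (1992) and, for inconsistent estimators, by Dong and Glynn (2019). Cowles et al. (1999) examine biases induced by convergence diagnostics. Those papers concern a single stopping decision. Overfitting through repeated feedback is the theme of Dwork et al. (2015), and Margossian et al. (2024) use nested groups of chains for diagnostics.

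Section 2 states the algorithm and Section 3 gives its limit distribution. Section 4 constructs the one-pass intervals. Section 5 presents the two examples in which the reported NSE fails. Section 6 concludes, and Section 7 contains the proofs.

## 2 The one-pass algorithm

The prior $\pi_0$ has Lebesgue density $p_0$ on $\mathbb R^m$, and $\Theta=\{\theta:p_0(\theta)>0\}$. The log-likelihood is $h:\Theta\to\mathbb R$. The distribution $\pi_r$ has density proportional to $p_0e^{rh}$, and $\pi=\pi_1$ is the posterior. Write $\mu(f)=\int f\,d\mu$. The kernel $P_{r,\Sigma}$ is one step of the Metropolis random walk with target $\pi_r$ and $N(0,\Sigma)$ increments.

### 2.1 Group statistics

There are $J\ge2$ groups of $N$ particles. For a function $g$, let $\bar g_j$ be its mean in group $j$. Let $\bar g$ and $\widehat{\operatorname{var}}(g)$ be its pooled mean and variance over all $JN$ particles. Then

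$$
NSE^2(g)=\frac{1}{J(J-1)}\sum_{j=1}^J(\bar g_j-\bar g)^2,\qquad RNE(g)=\frac{\widehat{\operatorname{var}}(g)}{JN\cdot NSE^2(g)}. \tag{1}
$$

The stopping criterion uses *tracking functions* $g_1,\dots,g_q$:

$$
q^{-1}\sum_{i=1}^q RNE(g_i)\ge RNE^*. \tag{2}
$$

The target $RNE^*>0$ may take a different value in the last cycle.

### 2.2 The cycles

**Algorithm 1** *(One-pass SABL.)* Fix $RESS^*,\alpha^*\in(0,1)$, a finite set $\Lambda\subset(0,\infty)$, an initial scale factor $\lambda\in\Lambda$, and a cap $B\in\{1,2,\dots,\infty\}$. Draw all particles independently from $\pi_0$ and set $r=0$. Repeat the following cycle until one with $r=1$ has been completed.

- *Correction (C).* Find the largest $r'\le1$ for which the weights $w=e^{(r'-r)h}$ have pooled relative effective sample size $(\sum w)^2/(JN\sum w^2)\ge RESS^*$. Set $r=r'$.
- *Selection (S).* Resample with these weights, independently within each group, by the multinomial or the residual method.
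- *Mutation (M).* Move all particles independently by $P_{r,\Sigma}$, where $\Sigma$ is $\lambda$ times their current pooled variance matrix. Update $\lambda\in\Lambda$ as a fixed function of its current value and of whether the pooled acceptance rate exceeded $\alpha^*$. Repeat until (2) holds or $B$ steps have been taken.

The defaults described by Geweke and Durham (2017) are residual resampling, $RESS^*=0.5$, $\alpha^*=0.25$, $\Lambda=\{0.1,0.2,\dots,2\}$, and RNE targets 0.4 and 0.9. Their description has no cap, which corresponds to $B=\infty$.

The *design* of a run is the list $D_N=(\kappa_1,\kappa_2,\dots)$ of the lengths of its M phases.

## 3 Foundations of the one-pass algorithm

### 3.1 Formal conditions

Let $v(\theta)$ be either $1+|\theta|$ or $e^{|\theta|}$. Let $\mathcal G$ be the class of Borel functions on $\Theta$ bounded in absolute value by $Cv^k$ for some $C$ and $k$.

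**Condition 1** *(Moments and nondegeneracy.)*

(a) Every function in $\mathcal G$ is $\pi_0$-integrable, and $h,e^h,g_1,\dots,g_q\in\mathcal G$.

(b) The prior distribution of $h(\theta)$ has no atoms.

(c) No nontrivial linear combination of the tracking functions is almost surely constant.

For example, part (a) holds for logit and probit models with Gaussian priors and polynomial tracking functions.

Define *population powers* by setting $r_0=0$ and letting $r_\ell$ be the largest $r\le1$ such that

$$
R_\ell(r-r_{\ell-1})\ge RESS^*,\qquad R_\ell(u)=\frac{\pi_{r_{\ell-1}}(e^{uh})^2}{\pi_{r_{\ell-1}}(e^{2uh})}. \tag{3}
$$

For these increments $\log R_\ell(u)\ge-u^2\sup_{0\le r\le2}\operatorname{var}_{\pi_r}(h)$. Hence the powers reach 1 after a finite number $L$ of cycles. Put $w_\ell=d\pi_{r_\ell}/d\pi_{r_{\ell-1}}$. The *population kernels* are the finitely many $P_{r_\ell,\Sigma}$ with $1\le\ell\le L$, $\Sigma=\lambda\operatorname{var}_{\pi_{r_\ell}}(\theta)$ and $\lambda\in\Lambda$.

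**Condition 2** *(No ties.)*

(a) $R_L(1-r_{L-1})>RESS^*$.

(b) No population kernel has stationary acceptance rate exactly $\alpha^*$.

Neither condition involves a mixing rate or smoothness of the prior or likelihood.

### 3.2 The limit distribution

Fix a design $d=(\kappa_1,\dots,\kappa_L)$. Number its operations $t=0,\dots,T$, counting the initial draw, each combined C and S phase, and each Metropolis step as one operation. Updating $\lambda$ with the stationary acceptance rates assigns a population kernel $P_t$ to each Metropolis step.

Define Gaussian random fields, linear in $f\in\mathcal G$, by $X_0(f)=W_0(f)$ and

$$
X_t(f)=\begin{cases}X_{t-1}\big(w_\ell[f-\pi_{r_\ell}(f)]\big)+W_t(f)&\text{for the C and S phases of cycle }\ell,\\[2pt] X_{t-1}(P_tf)+W_t(f)&\text{for a Metropolis step.}\end{cases} \tag{4}
$$

The $W_t$ are independent centered linear Gaussian fields with the following variances, where $\{\cdot\}$ denotes fractional part.

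| Operation | Variance of $W_t(f)$ |
|---|---|
| Initial draw | $\operatorname{var}_{\pi_0}(f)$ |
| Multinomial resampling | $\operatorname{var}_{\pi_{r_\ell}}(f)$ |
| Residual resampling | $\pi_{r_{\ell-1}}(\{w_\ell\}f^2)-\pi_{r_{\ell-1}}(\{w_\ell\}f)^2/\pi_{r_{\ell-1}}(\{w_\ell\})$ |
| Metropolis step | $\pi_{r_\ell}\big(P_t(f^2)-(P_tf)^2\big)$ |

Thus $V_d(g)=\operatorname{var}X_T(g)$ is the usual asymptotic variance of non-adaptive SMC with design $d$ and the population powers and kernels.

The *Gaussian algorithm* runs $J$ copies $X_{tj}$ of (4) with independent noises. It ends each M phase at the cap or when (2) holds, with

$$
RNE(g)=\frac{\operatorname{var}_{\pi_{r_\ell}}(g)}{Q_t(g)},\qquad Q_t(g)=\frac1{J-1}\sum_{j=1}^J\big[X_{tj}(g)-\bar X_t(g)\big]^2 .
$$

Let $D$ be its design and $Q(g)$ the final value of $Q_t(g)$.

**Proposition 1** *(Limit distribution.) Given Conditions 1 and 2:*

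*(a) $D$ is almost surely finite, and every finite design with $1\le\kappa_\ell\le B$ $(\ell=1,\dots,L)$ has positive probability.*

*(b) Algorithm 1 terminates with probability tending to one as $N\to\infty$, and for $g\in\mathcal G$,*

$$
\Big(D_N,\ \sqrt{JN}\,[\bar g-\pi(g)],\ JN\cdot NSE^2(g)\Big)\xrightarrow{d}\Big(D,\ V_D(g)^{1/2}Z,\ Q(g)\Big), \tag{5}
$$

*where $Z$ is standard normal and independent of $(D,Q(g))$.*

*Proof.* See Section 7. ■

**Corollary 1** *(Failure of asymptotic normality.) Given Conditions 1 and 2, suppose that resampling is multinomial, $B=\infty$, and $g\in\mathcal G$ is not almost surely constant. Then the limit distribution of $\sqrt{JN}[\bar g-\pi(g)]$ is not normal.*

*Proof.* See Section 7. ■

### 3.3 Discussion

The rule observes differences between groups, whereas the error of $\bar g$ is an average over groups. For a prescribed design the two are asymptotically independent along the whole run. Selection on the differences therefore leaves the conditional distribution of the average unchanged.

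It does change the distribution of the differences, so $(J-1)Q(g)/V_D(g)$ need not be $\chi^2_{J-1}$. With a finite cap and $g$ nonconstant, a union bound over designs gives

$$
P\big(Q(g)<xV_D(g)\big)\le B^L\,P\big(\chi^2_{J-1}<(J-1)x\big). \tag{6}
$$

Serious understatement of error is thus unlikely when $J$ is large relative to $L\log B$. Section 5 shows what can happen when either $B$ or $L$ is unrestricted.

## 4 Valid inference in one pass

### 4.1 Split groups

**Algorithm 2** *(Split groups.)* Take $N$ even and divide each group into two fixed halves. Run Algorithm 1, resampling separately within each half. Compute (1) and (2) from the $J$ whole groups as before. With $\bar g_{j1}$ and $\bar g_{j2}$ the final means in the halves of group $j$, report $\bar g$ and

$$
\widetilde{NSE}^2(g)=\frac1{4J^2}\sum_{j=1}^J(\bar g_{j1}-\bar g_{j2})^2. \tag{7}
$$

**Proposition 2** *(Asymptotically exact intervals.) Given Conditions 1 and 2, Algorithm 2 satisfies (5) with the same limit as Algorithm 1. If $g\in\mathcal G$ is not almost surely constant, then*

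$$
\frac{\bar g-\pi(g)}{\widetilde{NSE}(g)}\xrightarrow{d}t_J ,
$$

*and this statistic is asymptotically independent of $D_N$ and of any finite set of the scaled standard errors $JN\cdot NSE^2(f)$, $f\in\mathcal G$.*

*The same Student-$t$ limit holds for the log marginal likelihood $\log\pi_0(e^h)$, with $\bar g_{jk}$ replaced by the sum over cycles of the log mean weight in that half, and $\bar g$ by the average of these sums.*

*Proof.* See Section 7. ■

Splitting leaves unchanged the limiting distributions of the error and of the number of likelihood evaluations per particle. The intervals remain asymptotically exact conditional on the design. A user may, for instance, discard runs whose M phases seem too long.

### 4.2 Other rules and kernels

Call a family of functions $f_\xi$, with $\xi$ finite-dimensional, *regular at* $\xi_0$ if:

- $f_{\xi_0}\in\mathcal G$;
- $|f_\xi-f_{\xi'}|\le F|\xi-\xi'|$ near $\xi_0$, for some $F\in\mathcal G$;
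- $\lim_{s\downarrow0}[f_{\xi_0+su}(\theta)-f_{\xi_0}(\theta)]/s$ exists for all $u$ and $\theta$.

**Proposition 3** *(General feedback.) Given Conditions 1 and 2, allow either or both of the following changes.*

*(a) Replace (2) by a Borel rule, not depending on $N$, whose inputs are the current and past values of $\bar f$ and $\sqrt N(\bar f_j-\bar f)$ for finitely many $f\in\mathcal G$.*

*(b) Replace the Metropolis step by $\pi_r$-invariant kernels $P_r$ such that $r\mapsto P_rf$ is regular at every $r>0$ for every $f\in\mathcal G$. Condition 2(b) is then dropped.*

*Suppose that in the corresponding Gaussian algorithm, almost surely, every M phase ends and every decision is made at a continuity point of the rule. Then (5) holds. The conclusions of Proposition 2 for $\bar g$ also hold, provided $V_D(g)>0$ almost surely.*

*Proof.* See Section 7. ■

## 5 Examples

### 5.1 A spike-and-slab prior

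Let $\theta=(x,z)$, with independent priors and a Gaussian likelihood:

$$
x\sim(1-\omega)N(1,\varepsilon^2)+\omega N(0,1),\qquad z\sim N(0,1),\qquad h(\theta)=-nz^2/2. \tag{8}
$$

Take $\omega=\alpha^*/2$, and let the tracking functions be $x$, $z$, or both.

**Proposition 4** *(Failure without a cap.) Fix any settings of Algorithm 1 with $B=\infty$, any critical value $c<\infty$, and any $\delta>0$. There are $n$ and $\varepsilon>0$ for which (8) satisfies Conditions 1 and 2 and*

$$
\limsup_{N\to\infty}P\big(|\bar g-\pi(g)|\le c\cdot NSE(g)\ \text{ for every tracking function }g\big)\le\delta .
$$

*Proof.* See Section 7. ■

Particles in the spike almost never move, so their errors persist. Particles in the slab keep moving, and eventually their fluctuations cancel the disagreement between groups by chance. The waiting time may be very long, but it is bounded in probability uniformly in $\varepsilon$. For small $\varepsilon$ the rule therefore stops before the spike has mixed.

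### 5.2 Feedback across cycles

Let $\theta=(x,z)$ have prior $N(0,I_2)$, and write $s=\operatorname{sign}(x)$. Put

$$
a=\sqrt{\log(1/RESS^*)},\qquad h(\theta)=(L-\tfrac12)\,az .
$$

Each mutation step redraws $z$ from its conditional distribution under $\pi_r$ and leaves $x$ fixed. This idealizes a sampler that cannot cross between two regions. The tracking function is $g_1=se^{\gamma z}$, and the function of interest is $s$.

**Proposition 5** *(Failure under any cap.) Fix $J\ge2$, $RESS^*$, the RNE targets, either resampling method, and a cap $2\le B\le\infty$. There is a choice $L=L(\gamma)$ such that, with this mutation step and for every $c<\infty$,*

$$
\lim_{\gamma\to\infty}\limsup_{N\to\infty}P\big(|\bar s-\pi(s)|\le c\cdot NSE(s)\big)=0 .
$$

*At the same time the true limiting efficiency of the tracking function, $\operatorname{var}_\pi(g_1)/V_d(g_1)$, tends to one uniformly in $d$.*

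*Proof.* See Section 7. ■

Here the tracking function really is well mixed. The rule slightly favors draws that bring the groups together, and the next C phase transfers part of that agreement to the coordinate that never moves. Over many cycles the differences between groups are pulled toward zero, while their average follows a random walk.

In both examples the intervals from Algorithm 2 have their nominal limiting coverage.

## 6 Conclusions

Under Conditions 1 and 2, the approximation from one pass of SABL is asymptotically as accurate as that of a non-adaptive run with the same design. Its reported standard error can be invalid because the algorithm has already used the same information to decide when to stop. Differences between half groups are not used in those decisions, and they restore Student-$t$ inference.

These results are asymptotic in $N$ for a fixed model and number of groups. They do not give finite-sample coverage or an exactly unbiased marginal likelihood. The examples establish worst cases, one with very long M phases and the other with very many cycles and a special kernel. They do not measure the distortion in typical applications.

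## 7 Proofs of propositions

The proofs use three lemmas. Norms $\|\cdot\|_p$ refer to the current population target.

**Lemma 1** *(Estimated parameters.) Let $f_\xi$ be regular at $\xi_0$, and let $\hat\xi=\xi_0+O_p(N^{-1/2})$. Let $\mu_N,\mu_N'$ be random probability measures with $\mu_N(f),\mu_N'(f)\xrightarrow{p}\pi_r(f)$ for every $f\in\mathcal G$. Then $\sqrt N(\mu_N-\mu_N')(f_{\hat\xi}-f_{\xi_0})\xrightarrow{p}0$.*

*Proof.* Put $\Delta_{s,u}=(f_{\xi_0+su}-f_{\xi_0})/s$. The quantity in question is $(\mu_N-\mu_N')(\Delta_{s,u})$ at $s=N^{-1/2}$ and $u=\sqrt N(\hat\xi-\xi_0)$. This $u$ is tight, $|\Delta_{s,u}-\Delta_{s,u'}|\le F|u-u'|$, and $(\mu_N+\mu_N')(F)=O_p(1)$. Covering a ball by a finite net reduces the claim to fixed $u$.

Let $\dot f=\lim_{s\downarrow0}\Delta_{s,u}$ and $H_\delta=\sup_{0<s\le\delta}|\Delta_{s,u}-\dot f|$. Both are measurable and bounded by $2F|u|$, so they belong to $\mathcal G$. For $s\le\delta$,

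$$
|(\mu_N-\mu_N')(\Delta_{s,u})|\le|(\mu_N-\mu_N')(\dot f)|+(\mu_N+\mu_N')(H_\delta)\xrightarrow{p}2\pi_r(H_\delta).
$$

This limit tends to zero with $\delta$ by dominated convergence. ■

**Lemma 2** *(Prescribed design.) Given Conditions 1 and 2, run Algorithm 1 with M phase lengths prescribed by $d$ and all other adaptations retained. Let $\hat r_\ell$ be its powers and $\eta_{tj}$ the empirical distribution of group $j$ after operation $t$, which belongs to cycle $\ell$. Then the run has $L$ cycles with probability tending to one, $\eta_{tj}(f)\xrightarrow{p}\pi_{r_\ell}(f)$ for $f\in\mathcal G$, and the fields*

$$
X^N_{tj}(f)=\sqrt N\,[\eta_{tj}(f)-\pi_{\hat r_\ell}(f)]
$$

*converge in finite-dimensional distribution, jointly in $(t,j,f)$, to $J$ independent copies of (4).*

*Proof.* Let $\mathcal F_t$ be the history through operation $t$, and put

$$
W^N_{tj}(f)=\sqrt N\big[\eta_{tj}(f)-E(\eta_{tj}(f)\mid\mathcal F_{t-1})\big].
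$$

We prove three statements by induction on $t$.

(i) $\hat r_\ell=r_\ell+O_p(N^{-1/2})$. With probability tending to one, $\lambda$ equals its population value, and $\hat r_\ell=1$ if $\ell=L$.

(ii) Recursion (4) holds for $X^N$ and $W^N$ up to $o_p(1)$.

(iii) Given $\mathcal F_{t-1}$, the characteristic function of any finite collection of the $W^N_{tj}(f)$ converges in probability to that of the $W_{tj}(f)$.

At $t=0$ these follow from the ordinary central limit theorem. If they hold through $t-1$, successive conditioning in (iii), together with (ii), gives the claimed joint convergence through $t-1$. The map $r\mapsto\pi_r(f)$ is smooth for $r>0$, and $\hat r_0=0$. Hence, with $r$ the population power after operation $t-1$,

$$
\eta_{t-1,j}(f)=\pi_r(f)+O_p(N^{-1/2})\qquad(f\in\mathcal G). \tag{9}
$$

*C and S phases.* Let $\hat R_\ell$ be the pooled sample version of (3). With $\psi(u)=\log\pi_{r_{\ell-1}}(e^{uh})$, strict convexity gives

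$$
(\log R_\ell)'(u)=2\psi'(u)-2\psi'(2u)<0\qquad(u>0).
$$

The functions $h^ke^{uh}$ with $k\le2$ and $0\le u\le2$ have a common envelope in $\mathcal G$. By (9), $\hat R_\ell$ and its derivative therefore converge uniformly on $[0,1]$ in probability.

If $\ell=L$, Condition 2(a) gives $\hat r_L=1$ with probability tending to one. If $\ell<L$, then $r_\ell-r_{\ell-1}$ is a simple root of $R_\ell=RESS^*$, at which $\hat R_\ell-R_\ell=O_p(N^{-1/2})$. The mean value theorem gives (i).

Put $\hat w=d\pi_{\hat r_\ell}/d\pi_{\hat r_{\ell-1}}$. Both resampling methods are conditionally unbiased, so

$$
E(\eta_{tj}(f)\mid\mathcal F_{t-1})-\pi_{\hat r_\ell}(f)=\frac{(\eta_{t-1,j}-\pi_{\hat r_{\ell-1}})\big(\hat w[f-\pi_{\hat r_\ell}(f)]\big)}{\eta_{t-1,j}(\hat w)} .
$$

The function in the numerator is regular in the two powers, with $r_0=0$ held fixed in the first cycle. The denominator tends to one. Lemma 1 gives (ii).

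For multinomial resampling the conditional covariances converge by (9). For residual resampling, put $\tilde w=\hat w/\eta_{t-1,j}(\hat w)$. The random part of the sample consists of $N\eta_{t-1,j}(\{\tilde w\})$ independent draws with probabilities proportional to $\{\tilde w\}$. Here $\tilde w=e^{\hat uh-\hat b}$, where $(\hat u,\hat b)$ converges in probability.

By Condition 1(b), $w_\ell$ is almost surely not an integer. The oscillation of $\{e^{uh-b}\}$ over a shrinking ball around the limit of $(\hat u,\hat b)$ thus tends to zero almost surely, and it is bounded by one. Applying (9) to this oscillation times $|f|$ gives

$$
\eta_{t-1,j}(\{\tilde w\}f)\xrightarrow{p}\pi_{r_{\ell-1}}(\{w_\ell\}f).
$$

So the conditional covariances again have the stated limits. For both methods the averaged conditional third absolute moments are $O_p(1)$, and groups are conditionally independent. Lyapunov's theorem gives (iii).

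*Metropolis step.* By (9) and (i), $\hat\Sigma$ is within $O_p(N^{-1/2})$ of its positive definite population value. Write

$$
P_{r,\Sigma}f(\theta)=f(\theta)+\int[f(\theta+y)-f(\theta)]\,\alpha_r(\theta,\theta+y)\,\varphi_\Sigma(y)\,dy,
$$

where $\varphi_\Sigma$ is the proposal density and the acceptance probability $\alpha_r$ vanishes for proposals outside $\Theta$. As a function of $r$, $\alpha_r$ has one-sided derivatives and Lipschitz constant $|h(\theta+y)-h(\theta)|$. Locally in $\Sigma$, the density $\varphi_\Sigma$ and its derivative in $\Sigma$ are bounded by $Ce^{-|y|^2/C}$. Since $v(\theta+y)\le v(\theta)e^{|y|}$, dominated convergence shows that $P_{r,\Sigma}f$ is regular.

Invariance gives

$$
E(\eta_{tj}(f)\mid\mathcal F_{t-1})-\pi_{\hat r_\ell}(f)=(\eta_{t-1,j}-\pi_{\hat r_\ell})(P_{\hat r_\ell,\hat\Sigma}f),
$$

and Lemma 1 gives (ii). Regularity and (9) show that the conditional covariances converge and that the averaged third absolute moments are $O_p(1)$. Lyapunov's theorem gives (iii).

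The same bounds and the conditional Chebyshev inequality show that the realized acceptance rate converges to the stationary rate. By Condition 2(b), the next scale factor equals its population value with probability tending to one. ■

**Lemma 3** *(Termination.) Suppose that, at every Metropolis step of every prescribed design, $\operatorname{var}X_t(g_i)\le C$ for all $i$ and the variance matrix $\Gamma_t$ of $(W_t(g_i))_{i\le q}$ satisfies $\Gamma_t\succeq C^{-1}I$. For each $\delta>0$ there is a finite set of designs containing $D$ with probability at least $1-\delta$. It depends only on $\delta,C,J,q,L$ and the RNE targets.*

*Proof.* Prescribe the lengths of the first $\ell-1$ M phases and continue the next one indefinitely. The array of deviations $X_{tj}(g_i)-\bar X_t(g_i)$ equals its conditional mean $m_t$ given the past, plus independent Gaussian noise. We have $E|m_t|^2\le JqC$. On the space of deviations, the variance of the noise has eigenvalues in $[C^{-1},qC]$.

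Since $\operatorname{var}_{\pi_{r_\ell}}(g_i)\ge(\Gamma_t)_{ii}\ge C^{-1}$, the stopping region contains a fixed ball about zero. Hence, whenever $|m_t|\le M$, the conditional probability of satisfying (2) is at least some $\rho_M\in(0,1)$. Call such steps favorable.

By Markov's inequality, fewer than half of the first $k$ steps are favorable with probability at most $2JqC/M^2$. The probability of passing $k/2$ favorable steps without satisfying (2) is at most $(1-\rho_M)^{k/2}$. So (2) fails at all of the first $k$ steps with probability at most

$$
\beta(k)=\inf_M\big[2JqC/M^2+(1-\rho_M)^{k/2}\big],
$$

which tends to zero. Choose $k_1,\dots,k_L$ successively so that $k_1\cdots k_{\ell-1}\beta(k_\ell)\le\delta/L$. A union bound over the earlier lengths shows that $\{d:\kappa_\ell\le k_\ell\text{ for all }\ell\}$ is the required set. ■

**Proposition 1.** *(Limit distribution.)*

*Proof.* (a) For a prescribed design write $V_t(f)=\operatorname{var}X_t(f)$. At a Metropolis step,

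$$
V_t(f)=V_{t-1}(P_tf)+\|f\|_2^2-\|P_tf\|_2^2 .
$$

Under either resampling method, the variance added for a function $f$ is at most $\|f\|_2^2$. Telescoping back through cycle $\ell$ gives

$$
V_t(f)\le\|f\|_2^2+V_{t'}(w_\ell\tilde f),
$$

where $t'$ ends the preceding cycle and $\tilde f$ is $f-\pi_{r_\ell}(f)$ propagated through the intervening kernels. Invariant kernels contract every $L^p$, so $\|\tilde f\|_p\le2\|f\|_p$. Also

$$
\pi_{r_{\ell-1}}(|w_\ell\tilde f|^p)\le\pi_{r_\ell}(w_\ell^{2p-2})^{1/2}\,\|\tilde f\|_{2p}^p .
$$

Induction over cycles yields

$$
V_t(f)\le C\|f\|_p^2,\qquad p=2^{L+1}, \tag{10}
$$

where $C$ depends only on $L$ and the distributions of the weights, and not on the design.

From every point, a population kernel has a component with positive density on $\Theta$. By Condition 1(c), each $\Gamma_t$ is positive definite. There are finitely many population kernels, so Lemma 3 applies and $D$ is almost surely finite.

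Given the past, the tracked deviations at each step have an everywhere positive density on the space of deviations. Both the stopping region and its complement have positive Lebesgue measure. Hence every design allowed by the cap has positive probability. The statistic in (2) is continuous almost everywhere and strictly decreasing along rays, so each decision is almost surely made at a continuity point.

(b) Fix $d$. In the run with prescribed design $d$, let $A_d^N$ be the event that the stopping rule would have produced $d$. The actual and prescribed runs have the same transitions until their decisions differ. Therefore the law of the actual run restricted to $\{D_N=d\}$ equals the law of the prescribed run restricted to $A_d^N$. The same holds for the Gaussian algorithm, with an event $A_d$.

The random centering in Lemma 2 is common to all groups, so

$$
\sqrt N(\bar f_j-\bar f)=X^N_{tj}(f)-\bar X^N_t(f)
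$$

exactly. At the end of the run that centering is $\pi(f)$ with probability tending to one. Lemma 2 and the continuous mapping theorem give

$$
\Big(1_{A_d^N},\ \sqrt{JN}[\bar g-\pi(g)],\ JN\cdot NSE^2(g)\Big)\xrightarrow{d}\Big(1_{A_d},\ \sqrt J\,\bar X_T(g),\ Q_T(g)\Big).
$$

With $d$ prescribed, the $J$ Gaussian processes are independent and identically distributed. Their average is therefore independent of the entire process of deviations. Both $A_d$ and $Q_T(g)$ are functions of those deviations, while $\sqrt J\bar X_T(g)\sim N(0,V_d(g))$. This identifies the limit on $\{D_N=d\}$. Since $\sum_dP(A_d)=1$ by part (a), summing over finite sets of designs proves termination with probability tending to one, and (5). ■

**Corollary 1.** *(Failure of asymptotic normality.)*

*Proof.* By uniqueness of Laplace transforms, $V_D(g)^{1/2}Z$ is normal only if $V_D(g)$ is almost surely constant. Every design has positive probability, so it suffices to find two with different variances. Take $\pi(g)=0$.

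Let $U_t(f)$ be $V_t(f)$ minus the variance of $f$ under the current target. Then $U_0=0$. A Metropolis step gives $U_t(f)=U_{t-1}(P_tf)$, and multinomial selection gives $U_t(f)=V_{t-1}(w_\ell[f-\pi_{r_\ell}(f)])$. Hence $U_t\ge0$ throughout.

Fix the first $L-1$ cycles, ending at operation $t'$. Let $P^{(1)},P^{(2)},\dots$ be the kernels of the last M phase. If that phase has length $\kappa$, then

$$
V_d(g)-\pi(g^2)=V_{t'}(w_Lf_\kappa)\ge\pi_{r_{L-1}}(w_L^2f_\kappa^2),\qquad f_\kappa=P^{(1)}\cdots P^{(\kappa)}g .
$$

We first show that $f_1\ne0$, using the standard positivity argument for Metropolis random walks (see Baxendale 2005). Let $p$ be the posterior density and $G_u=g\,1\{p>u\}$. Dropping the nonnegative rejection term gives

$$
\pi(gP^{(1)}g)\ge\int_0^\infty\!\!\iint G_u(\theta)G_u(\theta')\varphi_\Sigma(\theta'-\theta)\,d\theta\,d\theta'\,du>0,
$$

because $\varphi_\Sigma$ has a strictly positive Fourier transform. Thus $V_d(g)>\pi(g^2)$ when $\kappa=1$.

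Within a phase, each population scale factor is a fixed function of the previous one. The kernels are therefore eventually periodic. Their product $K$ over one period is $\pi$-invariant and has a positive density component from every point, so it is irreducible and aperiodic. Such a kernel satisfies $K^k(\theta,\cdot)\to\pi$ in total variation for almost every $\theta$ (Tierney 1994, Theorem 1). Truncation and contraction then give $K^kg\to0$ in every $L^p$ with $p<\infty$. By (10), $V_d(g)\to\pi(g^2)$ along a sequence of values of $\kappa$. ■

**Proposition 2.** *(Asymptotically exact intervals.)*

*Proof.* Apply Lemma 2 to the $2J$ halves, each of size $N/2$, with limits $X_{j1},X_{j2}$. The $2J$ processes

$$
X_j^\pm=(X_{j1}\pm X_{j2})/\sqrt2
$$

are again independent copies of (4). The whole-group errors, scaled by $\sqrt N$, converge to the $X_j^+$. The proof of Proposition 1(b) thus gives (5) with the same limit. With $d$ prescribed, jointly with that convergence,

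$$
JN\cdot\widetilde{NSE}^2(g)\xrightarrow{d}J^{-1}\sum_jX^-_{Tj}(g)^2\sim V_d(g)\,\chi_J^2/J .
$$

The last Metropolis step contributes positive variance, so $V_d(g)>0$.

The average of the $X_j^+$, their deviations from that average, and the $X_j^-$ are mutually independent. The limit of the studentized error depends only on the first and third. The event $A_d$ and the limits of the standard errors in (1) depend only on the second. The limit is therefore $t_J$ for every $d$, with the stated independence. Summing over designs proves the claim for $\bar g$.

For the log marginal likelihood, the normalizing constants telescope. The error in one half is $\sum_\ell\log\eta_{t_\ell}(\hat w_\ell)$, where $t_\ell$ is the operation preceding cycle $\ell$ and $\hat w_\ell=d\pi_{\hat r_\ell}/d\pi_{\hat r_{\ell-1}}$. Since $\pi_{\hat r_{\ell-1}}(\hat w_\ell)=1$, Lemmas 1 and 2 show that the scaled error converges, jointly with the fields, to $\sum_\ell X_{t_\ell}(w_\ell)$. This linear functional contains the independent nondegenerate term $W_{t_L}(w_L)$, so the preceding argument applies. ■

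**Proposition 3.** *(General feedback.)*

*Proof.* Apart from the scale update, Lemma 2 used only invariance and regularity of the mutation kernels. The proofs of Propositions 1(b) and 2 used three properties of the rule: in the limit it depends only on deviations between whole groups, it is almost surely continuous, and it almost surely terminates. The first holds because the pooled inputs converge to constants. The other two are assumed, as is the positivity of the variance needed for studentization. ■

**Proposition 4.** *(Failure without a cap.)*

*Proof.* Condition 1 holds with $v=1+|\theta|$. Under $\pi_r$, the coordinates are independent, $x$ has its prior distribution, and $z\sim N(0,(1+nr)^{-1})$. Before the last cycle $1+nr_\ell=(1+\rho)^\ell$, where $\rho>0$ solves $\sqrt{1+2\rho}/(1+\rho)=RESS^*$.

Let $e^*$ be the final RNE target. Choose $n$ such that $1+n$ is not an integer power of $1+\rho$ and

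$$
2c\,\big[6/(e^*\omega\sqrt n)\big]^{1/2}\le\delta/2 .
$$

Then Condition 2(a) holds. The number of cycles and the bounded weights do not depend on $\varepsilon$. Constants below are uniform in $\varepsilon\in(0,1]$.

*Acceptance rates.* The population proposal variances are diagonal, with diagonal entries bounded above and away from zero. Let $A=\{|x-1|\le\sqrt\varepsilon\}$. Write $p_x$ and $\varphi_x$ for the $x$-marginals of the target and proposal densities. Bounding the minimum in the Metropolis flow by the target density at the proposed point, and integrating out $z$, gives under stationarity

$$
P(\theta\in A,\ \text{move accepted})\le\int_{|x-1|\le\sqrt\varepsilon}\int\varphi_x(y)\,p_x(x+y)\,dy\,dx\le C\sqrt\varepsilon. \tag{11}
$$

Each acceptance rate is thus at most $\pi(A^c)+C\sqrt\varepsilon$, which tends to $\omega<\alpha^*$. Condition 2(b) holds for small $\varepsilon$.

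*Termination.* On the square $[-1,0]^2$, all target densities are bounded above and away from zero. From any point of the square, each population kernel therefore dominates a constant multiple of the uniform distribution on it. Hence $\Gamma_t\succeq C^{-1}I$. The bound (10) for the tracking functions is also uniform in $\varepsilon$. Lemma 3 gives a finite set $\mathcal D$, not depending on $\varepsilon$, with $P(D\in\mathcal D)\ge1-\delta/2$.

*True variances.* Fix $d\in\mathcal D$ and $g\in\{x,z\}$. Unwinding (4) gives $V_d(g)\ge\pi_0(f_0^2)$, where $f_0$ is obtained from $g-\pi(g)$ by applying the kernels and multiplying by the weights in reverse order. All intermediate functions have uniformly bounded $L^4$ norms. By Jensen's inequality, the Cauchy–Schwarz inequality and (11),

$$
\|1_A(P_tf-f)\|_2^2\le4(C\sqrt\varepsilon)^{1/2}\|f\|_4^2 .
$$

Backward induction over the finitely many operations gives

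$$
\big\|1_A\big(f_0-\bar w[g-\pi(g)]\big)\big\|_2\to0\quad(\varepsilon\to0),\qquad \bar w=\prod_\ell w_\ell=\sqrt{1+n}\,e^{-nz^2/2}.
$$

Consequently

$$
\liminf_{\varepsilon\to0}V_d(x)\ge\frac{(1-\omega)\omega^2(1+n)}{(1+2n)^{1/2}},\qquad\liminf_{\varepsilon\to0}V_d(z)\ge\frac{(1-\omega)(1+n)}{(1+2n)^{3/2}} .
$$

Now $\operatorname{var}_\pi(x)\to2\omega-\omega^2$, $\operatorname{var}_\pi(z)=(1+n)^{-1}$ and $\omega<1/2$. We may therefore fix $\varepsilon>0$ so small that $V_d(g)/\operatorname{var}_\pi(g)\ge\omega\sqrt n/6$ for both coordinates and all $d\in\mathcal D$.

*Coverage.* At termination some tracking function has $RNE(g)\ge e^*$. Its interval can cover only if

$$
\sqrt{JN}\,|\bar g-\pi(g)|\le c\,[\widehat{\operatorname{var}}(g)/e^*]^{1/2}.
$$

Apply Proposition 1, the bound $P(|Z|\le u)\le u$, and a union bound over at most two functions. The limiting upper probability of coverage is at most $\delta/2+2c[6/(e^*\omega\sqrt n)]^{1/2}\le\delta$. ■

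**Proposition 5.** *(Failure under any cap.)*

*Proof.* Condition 1 holds with $v=e^{|\theta|}$. Shifting the mean of $z$ by $u$ has population relative effective sample size $e^{-u^2}$. There are thus $L-1$ shifts of size $a$ and a last shift of size $a/2$, so Condition 2(a) holds. The mutation kernel is regular, by differentiation of its Gaussian density.

Take $\gamma\ge1$ and put

$$
\nu=(e^{\gamma^2}-1)^{-1/2},\qquad b=(e^{a\gamma}-1)\nu,\qquad L=\lceil b^{-1/2}\nu^{-3/2}\rceil .
$$

As $\gamma\to\infty$, both $\nu$ and $b$ tend to zero while $b/\nu\to\infty$. Hence $L\nu^2\to0$ and $Lb\nu\to\infty$. Constants below do not depend on $\gamma$.

*The Gaussian algorithm.* Identify the space of deviations between groups with $\mathbb R^{J-1}$. Let $Y_\ell$ be the vector of deviations of $X(s)$ after the S phase of cycle $\ell$. Mutation leaves it unchanged.

Let $u$ be $z$ minus its current mean. For $f=s\phi(u)$ we have $P_tf=s\,E\phi(u)$, and the mutation noises for two such functions have covariance $\operatorname{cov}(\phi(u),\phi'(u))$. The tracking function is proportional to $se^{\gamma u-\gamma^2/2}$. This function has variance $1+\nu^{-2}$, and its deviations at successive steps are $Y_\ell+\nu^{-1}\xi_t$ with independent $\xi_t\sim N(0,I_{J-1})$. Criterion (2) becomes

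$$
|\nu Y_\ell+\xi_t|^2\le\tau,\qquad\tau=(1+\nu^2)(J-1)/RNE^* .
$$

Given $Y_\ell$, this event has fixed positive probability and a null boundary. Proposition 3 therefore applies.

For $\ell\le L-2$ the next weight is $w=e^{au-a^2/2}$. In each coordinate, the mutation noise for $sw$ has variance $e^{a^2}-1$ and covariance $b$ with $\xi_t$. Let $\xi^*_\ell$ be the value of $\xi_t$ at the step ending the phase. Then (4) gives

$$
Y_{\ell+1}=Y_\ell+b\,\xi_\ell^*+\zeta_\ell, \tag{12}
$$

where $\zeta_\ell\sim N(0,(\sigma^2-b^2)I)$ is independent of $\xi_\ell^*$ and of the history before this M phase. Here $\sigma^2$ is $e^{a^2}-1$ plus the resampling variance for $s$, which is $1$ or $E\{w\}$. The last transition has the same form with $a/2$ in place of $a$.

For a prescribed design the same calculation, without selection of the stopping step, gives

$$
(L-1)\sigma^2\le V_d(s)\le CL,\qquad\frac{\operatorname{var}_\pi(g_1)}{V_d(g_1)}=\frac{1+\nu^2}{1+\nu^2V_d(s)} .
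$$

The last ratio tends to one uniformly in $d$, as claimed.

*The effect of stopping.* Let $p(y)=P(|y+\xi|^2\le\tau)=F(|y|^2)$. The Poisson mixture representation of the noncentral chi-square distribution shows that $F'$ is strictly negative and jointly continuous in its argument and $\tau$. Differentiating the Gaussian integral gives

$$
E\big[\xi\,1\{|y+\xi|^2\le\tau\}\big]=\nabla p(y)=2F'(|y|^2)\,y .
$$

A draw made at the cap is retained unconditionally and has mean zero. With $y=\nu Y_\ell$, therefore,

$$
E(\xi_\ell^*\mid Y_\ell)=2F'(|y|^2)\,y\sum_{i=0}^{B-2}[1-p(y)]^i,\qquad E(|\xi_\ell^*|^2\mid Y_\ell)\le\frac{J-1}{p(y)} .
$$

The sum is at least one because $B\ge2$. For $|y|\le1$, compactness bounds both $-F'$ and $p$ away from zero. By (12) there are $\beta>0$ and $C$ such that

$$
E(|Y_{\ell+1}|^2\mid Y_1,\dots,Y_\ell)\le(1-\beta b\nu)|Y_\ell|^2+C\qquad\text{when }\nu|Y_\ell|\le1. \tag{13}
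$$

For the last transition the same bound holds with the factor $1-\beta b\nu$ replaced by one. Enlarge $C$ so that $E|Y_1|^2\le C$.

*Accumulation over cycles.* Let $H$ be the first $\ell$ with $\nu|Y_\ell|>1$. Summing (13) gives $E|Y_{H\wedge L}|^2\le CL$, so

$$
P(H\le L)\le CL\nu^2\to0 .
$$

For large $\gamma$ we have $\beta b\nu<1$, and iterating (13) gives

$$
E\big[|Y_L|^2\,1\{H\ge L\}\big]\le C/(\beta b\nu)+C=o(L).
$$

Thus $Q(s)=|Y_L|^2/(J-1)=o_p(L)$, whereas $V_D(s)\ge(L-1)\sigma^2$. By (5), the limiting upper probability of coverage is at most

$$
P\big(|Z|\le c\,[Q(s)/V_D(s)]^{1/2}\big),
$$

which tends to zero as $\gamma\to\infty$. ■
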